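# Goal Asymmetry and Optimal Backdoors: Tight Bounds for the MAP and SPH Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffmann, Gomes and Selman introduced the planning formulas $MAP_n^k$ to explain why SAT encodings can have tiny unit propagation backdoors. They found backdoors of size $\lceil\log_2 n\rceil$ when the goals are maximally asymmetric, and of size $\Theta(n^2)$ when they are symmetric. They conjectured that both are optimal, and asked where in between the backdoors become logarithmic. We determine the minimum backdoor size, up to constant factors, on the entire scale. Let $r=(2n-1-k)/2$ be the number of side goals. For $r=1$ the logarithmic backdoor is exactly optimal. For every $r\ge2$ the minimum is $\Theta(rn)$, so one more side goal causes an exponential jump. For $r\ge 2$, deleting the irrelevant leaves of the map changes the minimum to $\Theta(r^{3/2}n^{1/2})$, and adding valid mutex clauses changes it to $\Theta(r^2+r\log n)$. In the symmetrical case the conjecture is false for all $n\ge7$, but correct up to a factor $1+o(1)$. We also prove the corresponding conjecture for the structured pigeon hole formulas SPH, in their encoding without auxiliary variables.

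## 1. Introduction

SAT solvers often refute very large planning formulas with little search. One proposed explanation is that these formulas have small *backdoors*: sets of variables for which every assignment is refuted by unit propagation [12]. Finding a backdoor shows that a few branching variables suffice. To learn which features of a problem are responsible, one also needs lower bounds, showing that small backdoors disappear when those features change. We prove such bounds for formulas of Hoffmann, Gomes and Selman [5].

### 1.1. Goal Asymmetry and Backdoors

The parameter $AsymRatio$ of [5] is the cost of the most expensive single goal divided by the optimal plan length. Its main case study is the MAP domain. An agent starts at a hub. It must visit one location $k$ steps down a road, and $r$ leaves next to the hub. An optimal plan has $k+2r=2n-1$ steps, so $AsymRatio=1-2r/(2n-1)$. The unsatisfiable formula $MAP_n^k$ asks for a plan with one step fewer.

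The analysis in [5] treats the extremes $r=1$ and $r=n-1$. In each it gives a backdoor from which no variable can be dropped. That these have minimum size was checked by enumeration for $n\le8$ and $n\le4$ respectively, and conjectured in general. The other values of $r$ were left open.

### 1.2. Results Overview

Write $\beta(\phi)$ for the minimum size of a backdoor of $\phi$. We prove the following, with all implied constants absolute.

| Formula | Range | $\beta$ |
|---|---|---|
| MAP | $r=n-1$ | $(2-o(1))n^2$, and at most $2n^2-7n+9$ |
| MAP | $r=1$ | $\lceil\log_2n\rceil$ |
| MAP | $r\ge2$ | $\Theta(rn)$ |
| MAP with only $\ell$ leaves, $r\le\ell<n$ | $r\ge2$ | $\Theta(r\ell+r^{3/2}n^{1/2})$ |
| MAP with all location mutexes | $r\ge1$ | $\Theta(r^2+r\log n)$ |
| $SPH_n^k$ | $1\le k<n$ | $(n-k)(n-1)$ |

The upper bounds in the second and last rows are from [5].

Thus, in the original formulas, logarithmic backdoors exist only at the last point of the scale. With two side goals, $AsymRatio$ still tends to 1. Yet the minimum backdoor size is $\Theta(n)$, $\Theta(\sqrt n)$ or $\Theta(\log n)$, depending on modelling choices that affect neither $AsymRatio$ nor the optimal plans.

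Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states and explains the results, and Section 5 concludes. Appendix A contains the proofs.

## 2. Related Work

The closest work is [5], whose long version contains the detailed backdoor definitions and the treatment of SPH. We know of no later work that settles its optimality conjectures. It also reports that weakening the mutex clauses gives larger backdoors in the asymmetrical case, without proving a lower bound.

Backdoors were introduced by Williams, Gomes and Selman [12]. Much of the subsequent theory concerns the complexity of finding them [4]. For propagation-based subsolvers, see Szeider [11] and Dilkina, Gomes and Sabharwal [3]. Other work separates variants of the notion on formulas built for the purpose [9, 13], or proposes different explanations of solver performance [10]. Our concern is the optimum for a given family.

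A backdoor of size $\beta$ gives a DPLL tree with at most $2^\beta$ leaves, so proof size bounds imply backdoor bounds. These can be far from tight. The bound of [5] gives $\beta(MAP_n^1)=\Omega(n/\log^2n)$. The tight tree-like bound for the pigeon hole formula [2, 6] gives $\Omega(n\log n)$. In both cases the truth is quadratic.

We work instead with partial assignments on which propagation has come to rest. These are the *valid* assignments of Maneva, Mossel and Wainwright [8], and are related to the covers used in survey propagation [7].

## 3. Preliminaries

An assignment to a set $B$ of variables is *UP-consistent* if unit propagation (UP) from it derives no empty clause. The set $B$ is a *backdoor* if it has no UP-consistent assignment. The size of a DPLL refutation is its number of nodes. Its branching variables form a backdoor, so its size is at least $2\beta+1$.

A variable left unassigned by a partial assignment is *open*. The assignment is *stable* if every clause has a true literal or at least two open literals.

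**Lemma 3.1.** *A set $B$ is a backdoor if and only if every stable assignment leaves some variable of $B$ open.*

*Proof.* Suppose a stable $\rho$ assigns all of $B$. If $\rho$ falsifies all but one literal of a clause, it satisfies the last one. So UP from $\rho|_B$ derives only literals true in $\rho$, and no empty clause. Conversely, the UP closure of a UP-consistent assignment is stable. ∎

In particular, $m$ stable assignments with pairwise disjoint sets of open variables prove $\beta\ge m$.

## 4. Analyzing Optimal Backdoors in Synthetic Domains

### 4.1. MAP

#### 4.1.1. Domain Definition

Let $n\ge2$ and $k\in\{1,3,\dots,2n-3\}$. Put
$$r=(2n-1-k)/2,\qquad T=2n-2=k+2r-1,$$
and let $r\le\ell\le n-1$. The map consists of a path $0,1,\dots,2n-3$, called the *road*, and $\ell$ further locations, the *leaves*, adjacent to the *hub* $0$. The agent starts at the hub. The goals are location $k$ and $r$ of the leaves.

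We use the encoding of [5] in shorter notation. For each step $1\le t\le T$ there are three kinds of variables:

- a *move* $[u,v]_t$ for adjacent $u,v$;
- a *wait* $[u,u]_t$, which is NOOP-at-$u$ in [5];
- a variable $vis_u(t)$, which is NOOP-visited-$u$ in [5].

Moves and waits are called *arcs*. The arc $[u,v]_t$ has the node $(u,t-1)$ as its *tail* and $(v,t)$ as its *head*. It is present if $u$ has distance at most $t-1$ from the hub. The variable $vis_u(t)$ is present if a move into $u$ is present at an earlier step. Absent variables are read as false. The clauses are as follows.

1. An arc at a step $t\ge2$ implies the disjunction of the arcs whose head is its tail.
2. For $t<T$, $vis_u(t+1)$ implies $vis_u(t)$ or some move into $u$ at step $t$. For a goal $g$ there is also this clause for $t=T$, with $vis_g(T+1)$ read as true.
3. Two *conflicting* arcs are not both true. Distinct arcs of the same step conflict if both are moves or if they have the same tail.

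Call this formula $MAP_n^k(\ell)$. It has $\Theta(n^2)$ variables. The formula of [5] is $MAP_n^k=MAP_n^k(n-1)$.

#### 4.1.2. Symmetrical Case

For $n\ge4$, the backdoor given in [5] for $k=1$ has $(n-2)(n-1)+(n-2)^2+1+(n-4)=2n^2-6n+3$ variables.

**Theorem 4.1 (MAP symmetrical case, BD size).** *For $n\ge3$,*
$$2n^2-O(n^2/\log n)\ \le\ \beta(MAP_n^1)\ \le\ 2n^2-7n+9 .$$

So that backdoor is not optimal for any $n\ge7$, but only its lower-order terms can be improved. The saving comes from branching fully on the entry to the road, which allows one leaf to be left out altogether.

#### 4.1.3. Asymmetrical Case

**Theorem 4.2 (MAP asymmetrical case, BD optimality).** *For $n\ge2$, $\beta(MAP_n^{2n-3})=\lceil\log_2n\rceil$. A smallest DPLL refutation of this formula has size $2\lceil\log_2n\rceil+1$.*

The reason is that UP cannot exclude an agent that advances along the road and returns to the goal leaf simultaneously, during steps $a,\dots,2a$. Each power of two $a<n$ needs its own backdoor variable.

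#### 4.1.4. Intermediate Cases

**Theorem 4.3 (MAP, BD size).** *For $2\le r\le\ell\le n-1$,*
$$\beta(MAP_n^k(\ell))=\Theta\big(r\ell+r^{3/2}n^{1/2}\big).$$

Taking $\ell=n-1$ answers the question left open in [5].

**Corollary 4.4.** *For every odd $k\le2n-5$, $\beta(MAP_n^k)=\Theta(rn)$. Equivalently, a smallest backdoor contains a $\Theta(1-AsymRatio)$ fraction of the variables.*

A wait does not conflict with a move made elsewhere. As a result, a few open variables and one spare step suffice to turn the agent into two copies, as far as UP can tell. One copy, the *runner*, proceeds down the road. The other, the *ghost*, stays behind and visits the leaves at any later time. For $r=1$ there is only one spare step, too few to do these two things separately. For $r\ge2$ there are enough.

The term $r\ell$ is the cost of preventing duplication at the leaves. The term $r^{3/2}n^{1/2}$ balances two other costs: preventing duplication on the first part of the road, and preventing a ghost created further out from getting back.

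#### 4.1.5. A Stronger Encoding

Let $XMAP_n^k(\ell)$ be defined like $MAP_n^k(\ell)$, except that *any* two distinct arcs of the same step conflict. The added clauses are valid because the agent is at one location at a time. They are mutexes of the kind that planning graphs infer [1].

**Theorem 4.5 (XMAP, BD size).** *For $1\le r\le\ell\le n-1$, $\beta(XMAP_n^k(\ell))=\Theta(r^2+r\log n)$.*

Now a ghost cannot wait through a step in which a move is true. Logarithmic backdoors exist exactly when $r$ is bounded.

### 4.2. SPH

The formula $SPH_n^k$ has variables $p_{x,y}$ for pigeons $0\le x\le n$ and holes $1\le y\le n$. Pigeon $0$ is *bad*, pigeons $1,\dots,k-1$ are *good*, and the others are *normal*. Each pigeon $x\ne0$ has the clause $\bigvee_y p_{x,y}$. The bad pigeon needs $k$ holes, expressed by the clauses $\bigvee_{y\in Y}p_{0,y}$ for all sets $Y$ of $n-k+1$ holes. Binary clauses forbid two pigeons to share a hole, unless one is bad and the other good.

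**Theorem 4.6 (SPH, BD optimality).** *For $1\le k\le n-1$, $\beta(SPH_n^k)=(n-k)(n-1)$.*

In particular, the standard formula with $n+1$ pigeons and $n$ holes has $\beta=(n-1)^2$.

## 5. Conclusions and Further Directions

In MAP, goal asymmetry controls backdoor size through a linear law, with a single exception at the end of the scale. The logarithmic backdoors of [5] are that exception. Whether they extend to nearby tasks depends on the mutex clauses.

We have not treated the block stacking domain SBW of [5], nor the full Graphplan-based encoding, which has more mutexes than XMAP. The exact value of $\beta(MAP_n^1)$ also remains open.

## Appendix A. Proofs

### A.1. Stable Assignments in MAP

This subsection applies to both MAP and XMAP. Call a variable *live* if it is true or open.

**Lemma A.1.** *In a stable assignment:*

1. *Every live arc ends a walk of live arcs starting at $(0,0)$.*
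2. *If the tail of a true arc is the head of only one live arc, then that arc is true.*
3. *Every goal is entered by a live move. If there is only one such move, it is true.*

*Proof.* Consider a clause of type 1 or 2. A live premise needs a live disjunct, and a true premise needs a true disjunct or two open ones. This gives the first two claims. It also shows that a live $vis_g(t+1)$ needs a live move into $g$ at a step at most $t$, so every goal has one. If the only one is at step $t$, then $vis_g(t)$ is false, and $vis_g(t+1)$ is true by downward induction from $T+1$. Hence the move is true. ∎

The *lag* of $(u,t)$ is $t-u$, where a leaf counts as $u=-1$. *Forward* moves, which increase $u$, preserve the lag. Waits add 1 to it, and other moves add 2. A walk from $(0,0)$ that ends at location $k$ has at least $k$ arcs, and its lag never exceeds $T-k=2r-1$.

To build stable assignments, take a set $E$ of arcs, each marked *solid* or *open*. A node is *reached* if it is $(0,0)$ or the head of an arc of $E$. It is *firm* if it is $(0,0)$, the head of a solid arc, or the head of two arcs of $E$. We call $E$ a *scenario* if:

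- **(a)** open arcs have reached tails, and solid arcs have firm tails;
- **(b)** no solid arc conflicts with another arc of $E$.

A goal $g$ is *served* if a solid move enters it, or if open moves enter it at two steps $t<t'$. In the second case, $vis_g(t+1),\dots,vis_g(t')$ also count as *opened* by the scenario, along with its open arcs.

**Lemma A.2.** *If a scenario serves all goals, every backdoor contains a variable that it opens.*

*Proof.* Make the solid arcs true. For each goal $g$, make $vis_g$ true at all steps after the solid move, or after $t'$, respectively. Leave the opened variables unassigned and make everything else false.

Clauses of types 1 and 3 meet the stability condition by (a) and (b). In a clause of type 2, an open premise has an open disjunct. A true premise has a true disjunct, or the two open disjuncts $vis_g(t')$ and the move at step $t'$. Now apply Lemma 3.1. ∎

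The scenario in which every arc is open serves all goals. So $\beta\ge1$ always.

We describe scenarios by *tokens* standing on firm nodes. A token may *wait* or *walk*, both by solid arcs, and may be abandoned at any time. We use two patterns of open arcs.

- A *run* of length $d\ge1$ along $u_0,\dots,u_d$, from a reached node $(u_0,t)$, consists of the moves $[u_{i-1},u_i]_{t+i}$ for $1\le i\le d$, together with
$$[u_{d-1},u_{d-1}]_{t+d},\qquad [u_{d-1},u_d]_{t+d+1},\qquad [u_d,u_d]_{t+d+1}.$$
It takes $d+1$ steps and yields a token at $(u_d,t+d+1)$. If $u_d$ is a goal, the run serves it, opening $vis_{u_d}(t+d+1)$.
- A *split* from $(q,t)$ consists of the two arcs from $q$ into $\{q,q+1\}$ at step $t+1$, and the four arcs within $\{q,q+1\}$ at step $t+2$. It yields two tokens: the ghost at $(q,t+2)$ and the runner at $(q+1,t+2)$.

A variable *belongs* to a leaf $x$ if it is some $vis_x(t)$, or an arc with an end at $x$. No variable belongs to two leaves.

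### A.2. Symmetrical Case

**Proof of Theorem 4.1, upper bound.** Fix two leaves $y,z$. Let $B$ consist of:

- $[0,0]_1$;
- $[0,1]_t$ for all $t$;
- $[0,y]_t$ for odd $t\ge3$;
- $[0,x]_t$ and $vis_x(t)$ for odd $t\ge3$ and all leaves $x\ne y,z$.

Then $|B|=1+(2n-2)+(n-2)+2(n-2)(n-3)=2n^2-7n+9$. Suppose a stable assignment assigns all of $B$. Call a move out of the hub a *departure*. We use two observations.

(i) A true departure at step $t$ conflicts with every other departure at step $t$, and with every arc whose head is $(0,t)$. So no other departure is live in the *domino* $\{t,t+1\}$. In particular, different true departures have disjoint dominoes.

(ii) Steps 1 and 2 do not both have live departures. A true $[0,0]_1$ excludes step 1, and a false one excludes step 2.

We show that each goal has a true departure. For location 1, some $[0,1]_t$ is live by Lemma A.1, and hence true.

For a leaf $x\ne y,z$, choose an odd $t$ with $vis_x(t)$ false and $vis_x(t+2)$ true. Two clauses reduce to $vis_x(t+1)\vee[0,x]_{t+1}$ and $\neg vis_x(t+1)\vee[0,x]_t$. Thus if one of these two moves is false, the other is true. For $t\ge3$ the move $[0,x]_t$ is assigned, and for $t=1$ observation (ii) applies. In both cases one of the moves is true.

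We now have $n-2$ disjoint dominoes in $\{1,\dots,2n-1\}$. They leave three positions $e_1<e_2<e_3$, which are odd, even and odd. Departures to $y$ can be live only there. One that is live at an odd step $t\ge3$ is true. If there is no such departure, only steps 1 and $e_2$ are possible. If one is live at step 1, then by (ii) no domino starts at 2, so $e_2=2$, and none is live there. So the live departure to $y$ is unique, and hence true.

Now $n-1$ dominoes leave one position. The live departure to $z$ is therefore unique and true. This gives $n$ disjoint dominoes in $2n-1$ positions, a contradiction. ∎

For the lower bound, note that at each step $t\ge2$ four variables belong to a leaf $x$. We name their *kinds*: o for $[0,x]_t$, b for $[x,0]_t$, w for $[x,x]_t$, and v for $vis_x(t)$. Given $B$, the *pattern* of $x$ on a set $J$ of steps is the set of pairs (kind, step in $J$) whose variable is in $B$.

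**Lemma A.3.** *Let $a\ge0$, $m\ge3$, $a+m\le n-1$, and $J=\{2a+2,\dots,2a+2m-1\}$. Suppose a set $S$ of $m+1$ leaves has a common pattern on $J$, of size at most $|J|-3$. Then $B$ is not a backdoor of $MAP_n^1$.*

*Proof.* A token serves the $n-1-m$ goals outside $S$ by round trips in steps $1,\dots,2a$ and $2a+2m+1,\dots,T$. At step $2a+1$ it walks to a leaf of $S$. Step $2a+2m$ is reserved for returning to the hub. It suffices to serve $S$ during $J$, opening nothing in $B$ and ending with a token at the hub or a leaf.

A kind is *free* at a step if it is not in the pattern there. Say $S$ is *pending* at time $t$ if open moves enter all its leaves at some step $t'\le t$, and v is free at steps $t'+1,\dots,t$. A situation in the table below is *available* at time $t$ if some continuation of the scenario up to time $t$, opening nothing in $B$, has the stated property.

| Situation | Property | Successors (kinds that must be free) |
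|---|---|---|
| Z | a leaf of $S$ is firm | Z (none), P (bw) |
| P | the hub and a leaf of $S$ are reached | P (bw), Q (o), R (ob) |
| Q | all of $S$ is reached, and pending | P (bw), Q (wv), H (bv), R (bwv) |
| R | both P and Q hold | those of P and Q, F (ovw or ovb) |
| H | the hub is firm, and $S$ is pending | H (v), Q (o), D (ov) |
| D | all of $S$ is reached, and served | D (w), F (b) |
| F | $S$ is served, and the hub or a leaf is firm | F (none) |

The transitions Z→Z, H→H and F→F add one solid wait. Every other transition opens all arcs of the listed kinds that belong to $S$ and have reached tails. Firm nodes arise when at least two leaves return to the hub together, or when an o-arc and a w-arc meet at a leaf. Situation Z is always available.

Define the *level* at a given time as the largest of the following that applies: 3 if F is available; 2 if R is, or both H and D are; 1 if P, Q or H is; and 0 otherwise. Suppose the level is $j\le2$, and $c$ kinds are not free at the next step. We claim that the next level is at least $j+1-c$. Only $c\le j$ needs checking.

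- *Level 0.* Use Z→P.
- *Level 1.* If $c=0$, then P and Q lead to R, and H leads to both H and D. If $c=1$, each of P, Q, H has a transition into $\{P,Q,H\}$ that avoids the one missing kind.
- *Level 2 through R.* If $c=0$, or only b or only w is missing, we get F. If only o or only v is missing, we keep R. If $c=2$, then either o is free or two of b, w, v are, giving level at least 1.
- *Level 2 through H and D.* If b is free, we get F. Otherwise, $c=1$ preserves both H and D. For $c=2$, one of o and v is free, giving Q or H.

The sum of $1-c$ over $J$ is at least 3. So F becomes available, and Lemma A.2 applies. ∎

**Proof of Theorem 4.1, lower bound.** Let $B$ be a backdoor, let $n$ be large, and put $m=\lfloor(\log_2n)/16\rfloor$. The choices $a=0,m,2m,\dots$ give $\lfloor(n-1)/m\rfloor$ disjoint intervals $J$. Each has at most $16^{2m}\le\sqrt n$ patterns. By Lemma A.3, on each interval all but $m\sqrt n$ leaves have patterns of size at least $2m-4$. Hence
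$$|B|\ge\lfloor(n-1)/m\rfloor\,(n-1-m\sqrt n)\,(2m-4)=2n^2-O(n^2/\log n).\qquad∎$$

### A.3. Asymmetrical Case

**Proof of Theorem 4.2.** A backdoor and a DPLL refutation of the stated sizes are given in [5]. It remains to bound $\beta$ from below.

Let $g$ be the goal leaf, and let $a\le n-1$ be a power of two. A token walks to $(a-1,a-1)$. From there start two runs of length $a$, one along $a-1,\dots,2a-1$ and one along $a-1,\dots,0,g$. The token at $(2a-1,2a)$ walks on to $(k,T)$. If $2a-1=k$, the run itself serves $k$. So all goals are served.

The opened set $O_a$ lies in steps $a,\dots,2a$. Two of these sets can therefore meet only if they are $O_a$ and $O_{2a}$, and only at step $2a$. There $O_{2a}$ contains only moves out of $2a-1$, while the moves of $O_a$ leave $2a-2$ or $0$. So the sets are disjoint. Their number is $\lfloor\log_2(n-1)\rfloor+1=\lceil\log_2n\rceil$. ∎

### A.4. Intermediate Cases

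**Proof of Theorem 4.3, upper bound.** Put $d=\lceil\sqrt{n/r}\rceil$ and $\tau=2rd+4r$. If $\tau>k$, then $2n-1<2rd+6r\le10\sqrt{rn}$. In that case $n=O(r)$, and the set of all variables is small enough.

Otherwise, let $B$ contain every arc whose head has lag below $2r$ and whose step is at most $\tau$ or of the form $\tau+jd$. Each such step contributes $O(r)$ arcs of the road. Arcs belonging to leaves occur only before step $2r$. So
$$|B|=O(r\ell+r\tau+rn/d)=O(r\ell+r^{3/2}n^{1/2}).$$

Suppose a stable assignment assigns all of $B$. Take a live walk $W$ from $(0,0)$ to location $k$. Its first $\tau$ arcs are in $B$, so they are true. Arcs with a common tail conflict, so by induction no other arc is live up to step $\tau$.

Entering a leaf adds 2 to the lag, so $W$ misses some goal leaf. A live walk to that leaf agrees with $W$ until time $\tau$, when its location exceeds $\tau-2r$. Hence more than $2rd+2r$ steps after $\tau$ contain a live move that is not forward. None of these steps contains a true forward move.

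For $\tau\le t\le k$, let $\lambda(t)$ be the least lag of the head of a live arc of step $t$. This function is nondecreasing, and because of $W$ its values lie in $\{0,\dots,2r-1\}$. Consider a block $(t,t+d]$ with $t=\tau+jd$ and $t+d\le k$, and suppose $\lambda(t)=\lambda(t+d)=\lambda$. For each $t'$ in the block, the only live arc into $(t'-\lambda,t')$ is the forward move, since the other arcs have tails of smaller lag. The last of these moves is in $B$, so it is true. By Lemma A.1 they all are.

The function $\lambda$ increases on at most $2r-1$ blocks. So the number of steps after $\tau$ without a true forward move is at most
$$(2r-1)d+(d-1)+(T-k)<2rd+2r,$$
a contradiction. ∎

We prove the lower bound first for bounded $r$.

**Lemma A.4.** *For $r\ge2$, $\beta(MAP_n^k(\ell))$ is at least each of*
$$\lfloor\sqrt{k/2}\rfloor-1\qquad\text{and}\qquad\min\{\lfloor(\ell-r)/2\rfloor,\lfloor(k-1)/3\rfloor\}.$$

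*Proof.* Let $m$ be the first quantity, and put $t_i=i(2m+2)$. In scenario $i$, for $1\le i\le m$, a token walks to $(2i,2i)$ and splits. Until time $t_i$ the ghost waits and the runner walks forward. Then the runner makes a forward run of length $2i+1$, while the ghost makes a run of the same length to each goal leaf. The runs end by time $t_{i+1}\le k$. The runner walks on and reaches $k$ at time $k+2\le T$. All opened variables lie in steps $2i+1$, $2i+2$ and $(t_i,t_{i+1}]$. So the $m$ opened sets are disjoint.

Now let $m$ be the second quantity. Give each scenario $i\le m$ its own pair $x,y$ of non-goal leaves. Open $[0,x]_1$, $[0,y]_1$, $[x,0]_2$, $[y,0]_2$, and $[x,x]_t$ for $2\le t\le3i$. The token at $(0,2)$ walks forward until time $3i$, and then makes a forward run of length 2. At time $3i$ we also start a run along $x,0,g$ for each goal leaf $g$. The token walks on from $3i<k$ and reaches $k$ at time $k+3\le T$. Each opened variable either belongs to $x$ or $y$, or lies in steps $3i+1,\dots,3i+3$ and belongs to no non-goal leaf. Again the opened sets are disjoint. ∎

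In particular, $\beta(MAP_n^{2n-5})\ge\lfloor(n-3)/2\rfloor$.

For large $r$ we fix a small set $B$ and construct a scenario that avoids it.

**Lemma A.5 (Serving the leaves).** *Let $r\ge100$. Let $I$ be a nonempty set of times, all at most $T-r/4$, with $|B|\le r|I|/50$. For some $t\in I$, a token at $(0,t)$ can serve all goal leaves and return to the hub within $r/4$ steps. It uses only arcs belonging to leaves and opens nothing in $B$. This holds in both encodings.*

*Proof.* Call a goal leaf *dirty* for $t$ if a variable of $B$ in steps $t+1,\dots,t+4$ belongs to it. Some $t\in I$ has at most $4|B|/|I|\le0.08r$ dirty leaves. For every other goal leaf $g$, open
$$[0,g]_{t+1},\quad[g,0]_{t+2},\quad[0,g]_{t+3},\quad[g,0]_{t+4}.$$
This serves these leaves and makes $(0,t+4)$ firm. Then serve the dirty leaves by solid round trips. The total is at most $4+0.16r\le r/4$ steps. ∎

**Lemma A.6 (Two tokens suffice).** *Let $r\ge100$ and $|B|\le rn/100$. Suppose a scenario for $MAP_n^k(\ell)$ opens nothing in $B$, and ends at a time $t^*\le n$ with tokens at $0$ and $p$, where $1\le p\le k$ and $t^*-p\le r$. If $p=k$, suppose also that $k$ is served. Then $B$ is not a backdoor.*

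*Proof.* Apply Lemma A.5 with $I$ the integers in $[n,3n/2]$. The token at the hub waits until the chosen time and then serves the leaves. The other token walks forward, except that it waits while the leaves are being served. It reaches $k$ by time $k+r+r/4\le T$ and is abandoned there. The two tokens never move in the same step, and their arcs never share a tail. So (b) holds, and Lemma A.2 applies. ∎

**Lemma A.7 (Duplication at the leaves).** *For $r\ge100$, $\beta(MAP_n^k(\ell))>r\ell/100$.*

*Proof.* Let $|B|\le r\ell/100$. Fix $\lfloor\ell/2\rfloor$ disjoint pairs of leaves. For each pair $x,y$ and each $0\le t<r/2$, consider the arcs
$$[0,x]_{t+1},\,[0,y]_{t+1};\quad [x,x]_{t+2},\,[y,y]_{t+2},\,[x,0]_{t+2};\quad [x,x]_{t+3},\,[y,y]_{t+3},\,[0,x]_{t+3},\,[0,y]_{t+3}.$$
There are at least $r\ell/6$ such sets, and each variable lies in at most three. So one of them avoids $B$.

Wait at the hub until its time $t$, and open its arcs. This yields tokens at $x$ and $y$. The token at $y$ walks to location 1 while the other waits. Then the token at $x$ walks to the hub while the first waits. Lemma A.6 applies with $t^*=t+6$ and $p=1$. ∎

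The last lemma brings a ghost back from far down the road. The route must react to $B$, and such reactions might steer many starting points into the same obstacles. To prevent this, we make each round a bijection on the states, so that a random state stays spread out.

**Lemma A.8 (Duplication on the road).** *Let $r\ge100$, $k\ge n$ and $M=r^{3/2}n^{1/2}$. Then $\beta(MAP_n^k(\ell))\ge M/4000$.*

*Proof.* Let $|B|<M/4000$, so that also $|B|\le rn/100$. Put $h=\lfloor r/8\rfloor$ and $d=\lfloor\sqrt{n/r}\rfloor$. Then
$$h\ge r/10,\qquad h^2d\ge M/200,\qquad h(d+1)\le n/4 .$$

*Obstacles.* Let $A$ be the set of integer pairs $(t,\lambda)$ for which the forward run of length $d$ from $(t-\lambda,t)$ contains an arc of $B$. Let $C$ be the set of pairs $(t,q)$, with $q\ge1$, for which the run from $(q,t)$ back to location $\max(q-d,0)$ contains an arc of $B$. In these two definitions, road and time extend over all integers.

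Each arc of such a run has a tail $(u,t')$ with $t\le t'\le t+d$. In the first case $t'-u\in\{\lambda,\lambda+1\}$, and in the second $t'+u\in\{t+q,t+q+1\}$. So each arc accounts for at most $2(d+1)$ pairs of either set, and
$$|A|,|C|\le4d|B|.$$

*A random schedule.* Choose three integers independently and uniformly: $t_0$ among the $N\ge n/5$ integers in $(n/4,n/2]$, $\lambda_0$ in $[1,h]$, and $q_0$ in $[1,hd]$. For rounds $i=0,\dots,2h-1$ define
$$
\begin{aligned}
q_{i+1}&=q_i-d\cdot\mathbf 1[(t_i,\lambda_i)\notin A],\\
\lambda_{i+1}&=\lambda_i+1+d\cdot\mathbf 1[(t_i,q_{i+1}+d)\in C],\\
t_{i+1}&=t_i+d+1.
\end{aligned}
$$
Each line adds to one coordinate a function of the other two, so it is a bijection of $\mathbb Z^3$. Hence $(t_i,\lambda_i,q_{i+1})$ takes any given value with probability at most $1/(Nh^2d)$. Put $\eta=d|B|/(Nh)\le50|B|/M$. We bound three bad events.

1. Call round $i$ *blocked* if $(t_i,\lambda_i)\in A$. There are at most $3hd$ possible values of $q_{i+1}$, so this has probability at most $3hd|A|/(Nh^2d)\le12\eta$. By Markov's inequality, more than $h$ rounds are blocked with probability at most $24\eta$.
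2. Call round $i$ *costly* if $\lambda_i\le4h$ and $(t_i,q_{i+1}+d)\in C$. This has probability at most $4h|C|/(Nh^2d)\le16\eta/d$. So more than $h/d$ rounds are costly with probability at most $32\eta$.
3. The split from $(q_0,\,q_0+\lambda_0-1)$ has six arcs, and each of them, in its given role, determines $(q_0,\lambda_0)$. So the split meets $B$ with probability at most $6|B|/(h^2d)\le1200|B|/M$.

These probabilities sum to at most $4000|B|/M<1$. Fix a choice for which none of the events occurs. At least $h$ rounds are unblocked, so $q_{2h}\le0$. Induction on $i$ gives $\lambda_i\le h+2h+d(h/d)=4h$ throughout.

*The scenario.* A token waits $\lambda_0-1$ steps, walks to $q_0$, and splits. The split ends at time $q_0+\lambda_0+1\le t_0$. Until time $t_0$, the ghost waits and the runner walks forward. We maintain that at time $t_i$ the runner is at $t_i-\lambda_i$ and the ghost is at $\max(q_i,0)$. The $d+1$ steps of round $i$ are filled as follows.

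- *If $(t_i,\lambda_i)\in A$:* The ghost waits. The runner waits $\lambda_{i+1}-\lambda_i$ steps and walks forward during the others.
- *If $(t_i,\lambda_i)\notin A$ and $(t_i,q_i)\in C$:* The runner waits. The ghost walks to $\max(q_i-d,0)$ and waits there.
- *Otherwise:* The runner makes its forward run of length $d$. If $q_i\ge1$, the ghost makes its backward run at the same time. The ghost waits during any remaining steps. Both runs avoid $B$, and no move in the round is solid.

In the last two cases $q_{i+1}+d=q_i$, so the new positions agree with the recurrence. The ghost stays at locations at most $q_0$ and the runner at locations above $q_0$, so their arcs never share a tail. A solid move is always the only move of its step. Hence (b) holds.

At time $t_{2h}\le n$, the ghost is at the hub. The runner is at a location below $n\le k$, with lag at most $4h\le r$. Lemma A.6 applies. ∎

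**Proof of Theorem 4.3, lower bound.** For $2\le r<100$ we have $k\ge2n-199$. Lemma A.4 and $\beta\ge1$ then give $\beta=\Omega(\ell+\sqrt n)$, as required. For $r\ge100$ and $k\ge n$, combine Lemmas A.7 and A.8. For $r\ge100$ and $k<n$ we have $r\ge n/2$. Then $r\ell\ge r^2\ge r^{3/2}n^{1/2}/\sqrt2$, and Lemma A.7 suffices. ∎

### A.5. The Stronger Encoding

**Proof of Theorem 4.5.** *Upper bound.* If $k<8r$, then $n=O(r)$ and we take all variables. Otherwise choose steps $8r=t_1<\dots<t_m=k$ with $t_{j+1}\le3t_j/2$ and $m=O(\log n)$. Let $B$ contain the arcs at these steps whose heads have lag below $2r$, and all moves into goal leaves up to step $8r$. Then $|B|=O(r^2+r\log n)$.

Suppose a stable assignment assigns all of $B$, and let $W$ be a live walk from $(0,0)$ to location $k$. In XMAP a true arc is the only live arc of its step. The arc of $W$ at step $t_j$ is true, and its head is at a location above $t_j-2r\ge3t_j/4$. From there no leaf can be entered by time $3t_j/2$. Since $T\le3t_m/2$, no move into a leaf is live after step $8r$. So each goal leaf is entered by a true move up to step $8r$, and this move lies on $W$. Then $W$ reaches lag $2r$, a contradiction.

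*Lower bound.* Suppose $r\ge100$ and $|B|\le r^2/50$. Apply Lemma A.5 with $I=\{0,\dots,r-1\}$. A single token waits, serves the leaves, and walks to $k$ with lag at most $5r/4$. So $B$ is not a backdoor. Together with $\beta\ge1$, this gives $\beta=\Omega(r^2)$ for all $r$.

Next take $\lambda\in\{0,2,\dots,2r-2\}$ and $a=2r\cdot4^j$, with $j\ge0$ and $2a+1<k$. A token waits $\lambda$ steps and walks to $a$. It then starts runs of length $a+1$, one forward and one to each goal leaf. The forward token walks on to $k$, with lag $\lambda+1\le2r-1$. No arc is solid during the runs, so this is a scenario for XMAP.

Its opened variables lie in steps $(a,3a]$, so different values of $a$ give disjoint sets. For fixed $a$, changing $\lambda$ shifts the opened set by an even number of steps. Within one scenario, each of $[u,v]$ and $vis_g$ is open at no more than two steps, and these are consecutive. So the shifted sets are disjoint too. This gives $\beta\ge r(\log_4(n/r)-O(1))$. Since $r\log r\le r^2$, the two bounds together give the claim. ∎

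### A.6. SPH

Let $(S_x)_{x\in P}$ be a family of subsets of a finite nonempty set $Y$. A *jam* is a nonempty set $J\subseteq P$, with two-element sets $e_x\subseteq S_x$ for $x\in J$, such that $|\bigcup_{x\in J}e_x|<|J|$. The next proof adapts the familiar cut induction for graphs of bounded local edge connectivity.

**Lemma A.9.** *If there is no jam, then $\sum_{x\in P}\max(|S_x|-1,0)\le2|Y|-2$.*

*Proof.* We use induction on $|Y|$, the case $|Y|=1$ being trivial. Take distinct $u,v\in Y$, and consider the incidence graph between $P$ and $Y$. A simple $u$–$v$ path through $j$ vertices of $P$ has $j-1$ inner vertices in $Y$. Three such paths, pairwise sharing no vertex of $P$, would give a jam: let $J$ be their vertices in $P$, and let $e_x$ be the two neighbours of $x$ on its path.

By Menger's theorem, removing at most two vertices of $P$ therefore separates $u$ from $v$. So $Y$ has a partition into nonempty sets $Y_1,Y_2$ such that at most two of the $S_x$ meet both. The restrictions of the family to $Y_1$ and to $Y_2$ have no jams. Hence the sum is at most $(2|Y_1|-2)+(2|Y_2|-2)+2$. ∎

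**Proof of Theorem 4.6.** A backdoor of size $(n-k)(n-1)$ is given in [5]. Let $B$ be any smaller set. Let $P$ consist of the bad pigeon and the normal ones, so that $|P|=n-k+2$. Put $S_x=\{y:p_{x,y}\notin B\}$. Then
$$\sum_{x\in P}(|S_x|-1)\ge(n-k+2)(n-1)-|B|>2n-2,$$
so there is a jam $J$.

Leave $p_{x,y}$ open for $x\in J$ and $y\in e_x$. At least $n+1-|J|=|P\setminus J|+(k-1)$ holes lie outside $\bigcup_{x\in J}e_x$. Put the pigeons of $P\setminus J$ and the good pigeons into distinct such holes. Put the bad pigeon also into the $k-1$ holes of the good pigeons. Make all remaining variables false.

Every binary exclusion clause has a true literal or two open ones, and so does the clause of each pigeon $x\ne0$. If $0\notin J$, the bad pigeon has $k$ true variables, which satisfies all its clauses. If $0\in J$, it has $k-1$. Its only clause without a true literal then consists of all its other variables, two of which are open. So the assignment is stable and assigns all of $B$. By Lemma 3.1, $B$ is not a backdoor. ∎

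## References

1. A. Blum and M. Furst. Fast planning through planning graph analysis. *Artificial Intelligence* 90, 1997.
2. S. Dantchev and S. Riis. Tree resolution proofs of the weak pigeon-hole principle. *CCC*, 2001.
3. B. Dilkina, C. Gomes and A. Sabharwal. Tradeoffs in the complexity of backdoors to satisfiability: dynamic sub-solvers and learning during search. *Annals of Mathematics and Artificial Intelligence* 70, 2014.
4. S. Gaspers and S. Szeider. Backdoors to satisfaction. arXiv:1110.6387.
5. J. Hoffmann, C. Gomes and B. Selman. Structure and problem hardness: goal asymmetry and DPLL proofs in SAT-based planning. *Logical Methods in Computer Science* 3(1:6), 2007, and the accompanying technical report. arXiv:cs/0701184.
6. K. Iwama and S. Miyazaki. Tree-like resolution is superpolynomially slower than DAG-like resolution for the pigeonhole principle. *ISAAC*, 1999.
7. L. Kroc, A. Sabharwal and B. Selman. Survey propagation revisited. *UAI*, 2007.
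8. E. Maneva, E. Mossel and M. Wainwright. A new look at survey propagation and its generalizations. *Journal of the ACM* 54(4), 2007.
9. M. Samer and S. Szeider. Backdoor trees. *AAAI*, 2008.
10. S. Singh, V. Liew, M. Vinyals and V. Ganesh. Proofdoors and efficiency of CDCL solvers. arXiv:2603.26286.
11. S. Szeider. Backdoor sets for DLL subsolvers. *Journal of Automated Reasoning* 35, 2005.
12. R. Williams, C. Gomes and B. Selman. Backdoors to typical case complexity. *IJCAI*, 2003.
13. E. Zulkoski et al. Relating complexity-theoretic parameters with SAT solver performance. arXiv:1706.08611.
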